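\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\vars}{\mathtt{vars}}
\newcommand{\terms}{\mathtt{terms}}
\newcommand{\tp}{\mathtt{tp}}
\newcommand{\enc}{\mathtt{enc}}
\newcommand{\dec}{\mathtt{dec}}
\newcommand{\src}{\mathit{src}}
\newcommand{\dst}{\mathit{dst}}
\newcommand{\pth}{\mathit{path}}
\newcommand{\de}{\rightrightarrows}
\newcommand{\cell}[1]{\langle #1\rangle}

\title{UCQ-Rewritability Is Undecidable for One Conjunctive Query\\ and a Fixed Disjunctive Mapping}
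\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a Boolean query can be rewritten, through a disjunctive source-to-target mapping, into a union of conjunctive queries (UCQ) on the source predicates. Leclère, Mugnier and Pérution-Kihli proved this undecidable when the input is an arbitrary mapping together with a UCQ. We first show that it is undecidable for a single conjunctive query on two binary predicates and a fixed mapping of two rules, whose only disjunctive rule is $v(x)\land v(y)\to t(x,y)\lor f(x,y)$. The same holds for this rule alone when facts and rewritings may use all predicates. Second, for arbitrary disjunctive mappings, we show that one can decide whether a given UCQ is a complete rewriting. The proof relies on a Ramsey theorem of Hubička and Nešetřil. It yields an algorithm that outputs a UCQ-rewriting on the source predicates whenever one exists. These results settle three of the four open problems listed by the above authors.
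\end{abstract}

\section{Introduction}

Existential rules serve both as an ontology language \cite{BLMS} and as a language of schema mappings \cite{FKMP}. A mapping derives facts on a \emph{target} schema from facts on a \emph{source} schema. To answer a target query without materializing these facts, one rewrites it into a query on the sources, preferably a union of conjunctive queries (UCQ). If rule heads are conjunctive, every UCQ has such a rewriting. Some tasks, like the inversion of mappings \cite{FKPT}, call for disjunction in rule heads. A rewriting may then fail to exist, although the rules are not recursive.

Leclère, Mugnier and Pérution-Kihli \cite[Theorem 6]{LMP} proved that its existence is undecidable. Their reduction turns each rule of a datalog program into a disjunctive rule, a fresh predicate and a conjunctive query (CQ) of the input union. Hence the mapping, the schemas and the number of CQs all grow with the program. Their argument also depends on rewritings being confined to source predicates. They asked whether undecidability holds for a single CQ (their Problem 2), and whether it holds for source-to-target rules when rewritings may use all predicates (Problem 3). They also asked for an algorithm that finds a rewriting on the sources whenever there is one (Problem 4).

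Neighboring problems are decidable. First-order rewritability is decidable for monadic disjunctive datalog \cite{FKL}. This covers CQs under the unary covering axiom $A(x)\to T(x)\lor F(x)$, studied in \cite{GKKPZ,KKPZ}. It is also decidable for guarded monotone strict NP \cite{BPR}, where the variables of each head atom must occur together in a body atom. On the negative side, uniform boundedness is undecidable for datalog programs \cite{GMSV}, even with a single rule \cite{Mar}, but there the rules are recursive and are part of the input.

\medskip
We establish the following results, all for Boolean queries.
\begin{itemize}
\item Rewritability through a disjunctive mapping is undecidable for a \emph{single CQ} and a \emph{fixed mapping}. This mapping has two rules, two variables per rule, no existential variables and four predicates of arity at most two (Theorem~\ref{th:main}, Point 1). This strengthens Theorem 6 of \cite{LMP} and settles Problem 2.
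\item When facts and rewritings may use all predicates, undecidability holds for a single CQ on the target predicates and \emph{one fixed rule}, the binary analogue of the covering axiom (Theorem~\ref{th:main}, Point 2). This settles Problem 3.
\item For arbitrary disjunctive mappings, with constants and existential variables, the completeness of a candidate UCQ is decidable. A rewriting can therefore be computed whenever it exists (Theorem~\ref{th:algo}), which settles Problem 4. It follows that the above problems are $\Sigma^0_1$-complete, and that the size of rewritings has no computable bound, even for our fixed mapping (Corollary~\ref{cor:re}).
\end{itemize}
Lemmas stated without proof are proved in the appendix.

\section{Preliminaries}

We follow the terminology of \cite{LMP}.

\paragraph{Facts and queries.}
Terms are variables or constants. A \emph{fact base} and a (Boolean) \emph{CQ} are both finite sets of atoms, read as existentially closed conjunctions. A \emph{UCQ} is a finite set of CQs, read as a disjunction. We have $F\models Q$ iff there is a homomorphism from $Q$ to $F$, also called a \emph{match}. Some auxiliary CQs $\varphi(\mathbf x)$ will have free variables. Then $F\models\varphi(\mathbf a)$ means that some match sends $\mathbf x$ to $\mathbf a$.

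\paragraph{Rules and mappings.}
A \emph{disjunctive rule} has the form $B\to\exists\mathbf z_1H_1\lor\dots\lor\exists\mathbf z_nH_n$, where the body $B$ and the $H_i$ are nonempty conjunctions of atoms. All variables outside the $\mathbf z_i$ occur in $B$ and are universally quantified. The rule is \emph{datalog} if the $\mathbf z_i$ are empty. Let $\cS$ and $\cT$ be disjoint finite sets of predicates. A \emph{mapping} on $(\cS,\cT)$ is a finite set $\cM$ of such rules with bodies on $\cS$ and heads on $\cT$.

A \emph{trigger} on a fact base $F$ on $\cS$ is a rule of $\cM$ together with a match of its body in $F$. A \emph{selection} $\sigma$ on $F$ picks a head disjunct for each trigger. We write $\sigma(F)$ for the union of the picked disjuncts, instantiated by the triggers, with fresh existential variables for each trigger. Each $F\cup\sigma(F)$ is a model of $F$ and $\cM$, and every model receives a homomorphism from one of these. Hence, for a UCQ $\cQ$ on $\cT$,
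\[
F,\cM\models\cQ\quad\text{iff}\quad\sigma(F)\models\cQ\text{ for every selection }\sigma\text{ on }F.
\]
In particular, this entailment is decidable.

\paragraph{Rewritings.}
Let $\cR$ be a finite set of rules. A UCQ $\cU$ is \emph{sound} for $(\cQ,\cR)$ if $F\models\cU$ implies $F,\cR\models\cQ$ for all fact bases $F$. It is \emph{complete} if the converse implication holds. A sound and complete UCQ is a \emph{UCQ-rewriting}. For a mapping, restricting both $\cU$ and $F$ to $\cS$ gives the notion of a \emph{UCQ-$\cS$-rewriting}. \emph{Disjunctive mapping rewritability} asks whether a given pair $(\cQ,\cM)$, with $\cQ$ on $\cT$, has one.

A \emph{witness} in $F$ is a subset $F_0\subseteq F$ with $F_0,\cR\models\cQ$. Let $\cU_n$ consist of the fact bases that have at most $n$ atoms, use only predicates and constants of $\cQ$ and $\cR$, and entail $\cQ$ with $\cR$. We take them up to isomorphism, so $\cU_n$ is a UCQ.

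\begin{lemma}[Small witnesses]\label{lem:small}
$(\cQ,\cR)$ has a UCQ-rewriting iff there is $n$ such that every $F$ with $F,\cR\models\cQ$ contains a witness with at most $n$ atoms. In that case $\cU_n$ is a UCQ-rewriting. The same holds for UCQ-$\cS$-rewritings, with $F$ and $\cU_n$ restricted to $\cS$.
\end{lemma}

\begin{proof}
The image in $F$ of a CQ of a rewriting is a witness, so the size of the largest such CQ is a suitable $n$. Conversely, $\cU_n$ is always sound. A witness still entails $\cQ$ after we drop its atoms on predicates foreign to $\cQ$ and $\cR$ and replace its foreign constants by variables. Hence the condition makes $\cU_n$ complete.
\end{proof}

\section{A Single Query and a Fixed Rule}\label{sec:undec}

In this section all queries are constant-free, $\cS=\{e,v\}$, $\cT=\{t,f\}$, and
\[
R_\times=v(x)\land v(y)\to t(x,y)\lor f(x,y),\qquad
\cM_\times=\{\,R_\times,\ e(x,y)\to t(x,y)\land f(x,y)\,\}.
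\]
We write $F\Vdash\cQ$ for $F,\{R_\times\}\models\cQ$. We call $\cQ$ \emph{bounded} if $(\cQ,\{R_\times\})$ satisfies the condition of Lemma~\ref{lem:small} over all fact bases.

A term $a$ is \emph{active} in $F$ if $v(a)\in F$. A \emph{world} of $F$ is obtained by adding exactly one of $t(a,b)$ and $f(a,b)$ for each pair $(a,b)$ of active terms such that $F$ contains neither. Then $F\Vdash\cQ$ iff every world of $F$ satisfies $\cQ$.

Predicates other than $v,t,f$ are \emph{static}. A \emph{double edge} $a\de b$ stands for $t(a,b)\land f(a,b)$. \emph{A world of $F$ has the same active terms, static atoms and double edges as $F$.} We say that $F$ is \emph{paired} if all its $t$- and $f$-atoms belong to double edges. It is \emph{clean} if, in addition, its double edges form no directed cycle or loop.

\begin{example}[A CQ as a recursive rule]
Let $Q=t(x,y)\land s(x,x')\land f(x',y)$, and take a world that does not satisfy $Q$. If it contains $t(a,b)$ and $s(a,a')$, with $a'$ and $b$ active, then it contains $t(a',b)$. This reading of a CQ as a rule also underlies \cite{GKKPZ,KKPZ,LMP}.
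\end{example}

We reduce from a problem on cellular automata. An \emph{automaton} is a map $\delta:A^2\to A$, where $A=\{0,\dots,K-1\}$ and $K\ge2$, such that $\delta(0,a)=\delta(a,0)=0$ for all $a$. A \emph{diagram} is a map $D:\mathbb N^2\to A$ with $D(n+1,j)=\delta(D(n,j),D(n,j+1))$. The automaton is \emph{nilpotent} if there is $N$ such that $D(N,0)=0$ for all diagrams $D$.

\begin{theorem}[from \cite{Kari}]\label{th:kari}
The halting problem many-one reduces to the nilpotency of automata in the above sense, that is, of one-dimensional cellular automata with neighborhood $(0,1)$ and a spreading state.
\end{theorem}

The reduction has three stages. We translate $\delta$ into a UCQ with static predicates, merge this UCQ into one CQ, and eliminate the static predicates.

\paragraph{From an automaton to a UCQ.}
A \emph{label} is a triple $\lambda=(i,a,b)\in A^3$, and $i$ is its \emph{phase}. We use a binary static predicate $s$ and a unary static predicate $\ell_\lambda$ for each label. Let $\pth(y_0,\dots,y_k)=\bigwedge_{j<k}s(y_j,y_{j+1})$. The UCQ $\cP_\delta$ consists of the following CQs. Here $\lambda=(i,a,b)$ ranges over all labels, $\lambda'$ over the labels whose phase is not $i+1$ modulo $K$, $\mu$ over the labels of phase $0$, and $c,d$ over $A$.
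\begin{align*}
\text{(phase)}\quad&\ell_\lambda(x)\land s(x,x')\land\ell_{\lambda'}(x')\\
\text{(init)}\quad&\ell_\lambda(y_0)\land\pth(y_0,\dots,y_k)\land f(y_0,y_k),\qquad k\in\{K-i+a,\ 2K-i+b\}\\
\text{(step)}\quad&s(x,x')\land\ell_\lambda(x')\land\ell_\mu(y_0)\land\pth(y_0,\dots,y_{2K-1})\\
&\qquad{}\land t(x,y_c)\land t(x,y_{K+d})\land f(x',y_{\delta(c,d)})\\
\text{(stop)}\quad&t(x,y)\land\ell_\mu(y)
\end{align*}
On an $s$-path $z_0,z_1,\dots$, the atom $t(z_n,z_{Kj+c})$ says that cell $j$ has state $c$ at time $n$. The labels supply two cells at each time, and (step) computes the others. A long chain of uses of (step) leaves behind a long labeled path of active terms. If $\delta$ is nilpotent, a bounded piece of this path already entails the query.

For a UCQ $\cP$, let $\cP^v=\{P\land v(z)\mid P\in\cP,\ z\in\vars(P)\}$. It asks for a match of $\cP$ that meets an active term.

\begin{lemma}[Simulation]\label{lem:sim}\leavevmode
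\begin{enumerate}
\item If $\delta$ is nilpotent, then $\cP_\delta^v$ is bounded.
\item Otherwise, for each $n$ there is a clean $F$, on $v$ and the predicates of $\cP_\delta$ and with all terms active, such that $F\Vdash\cP_\delta$ and every witness for $\cP_\delta$ in $F$ has more than $n$ atoms.
\end{enumerate}
\end{lemma}

\paragraph{From a UCQ to a CQ.}
Each $P\in\cP_\delta$ is connected. It is also \emph{layered}: no variable is both a first and a second argument of its $t$- and $f$-atoms. Let $J$ be the set of triples $(P,z,p)$ with $P\in\cP_\delta$, $z\in\vars(P)$ and $p\in\{t,f\}$. Take fresh binary static predicates $\src_j$ and $\dst_j$ for $j\in J$.

\begin{definition}[Frame]
The \emph{frame} $\Gamma[X]$ on a set of terms $X$ uses fresh variables $\Delta=\{d_0,d_1,d_2\}$ and $o_{w,j}$, for $w\in X\cup\Delta$ and $j\in J$. It consists of:
\begin{itemize}
\item the double edges $d_0\de d_1$, $d_0\de d_2$ and $d_1\de d_2$;
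\item all atoms on $\Delta$ with a static predicate of $\cP_\delta$;
\item the atoms $\src_j(o_{w,j},w)$ and $\dst_j(o_{w,j},w)$;
\item the atoms $\src_k(o_{w,j},d)$ and $\dst_k(o_{w,j},d)$, for $k\ne j$ and $d\in\Delta$.
\end{itemize}
We write $\gamma(x)$ for $\Gamma[\{x\}]$ seen as a CQ with the single free variable $x$.
\end{definition}

For $j=(P,z,p)$, let $P_j$ be a copy of $P$ on fresh variables and let $z_j$ be the copy of $z$. With fresh quantified variables in each occurrence of $\gamma$, we set
\[
Q'_\delta=\bigwedge_{j=(P,z,p)\in J}\Big(\src_j(o,u_j)\land\dst_j(o,z_j)\land p(u_j,z_j)\land P_j\land\bigwedge_{y\in\vars(P_j)}\gamma(y)\Big).
\]
Sending $o$ to $o_{w,j}$ lets every conjunct but the $j$-th fold into the frame. The $j$-th conjunct then needs the loop $p(w,w)$. The frame has no such loop, whereas $R_\times$ puts a $t$-loop or an $f$-loop on every active term.

\begin{lemma}[Merging]\label{lem:merge}\leavevmode
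\begin{enumerate}
\item If $\delta$ is nilpotent, then $Q'_\delta$ is bounded.
\item Otherwise, for each $n$ there is a clean $G$, on $v$ and the predicates of $Q'_\delta$, such that $G\Vdash Q'_\delta$ and every witness in $G$ has more than $n$ atoms.
\end{enumerate}
\end{lemma}

\paragraph{Eliminating static predicates.}
Writing each unary static atom $p(x)$ as $p(x,x)$ does not affect Lemma~\ref{lem:merge}. So we assume that the static predicates $p_1,\dots,p_k$ of $Q'_\delta$ are binary. Let $n_i=k+2+i$ for $0\le i\le k$. These numbers are at least $3$, and none divides another. For $1\le i\le k$, the CQ $\varphi_i(x,y)$ consists of three disjoint directed cycles of double edges on quantified variables, attached to $x$ and $y$ as follows:
\begin{itemize}
\item a \emph{main cycle} $c_0\de c_1\de\cdots\de c_0$ of length $n_i$, with $c_0\de x$ and $c_1\de y$;
\item two cycles of length $n_0$, with a double edge from one vertex of the first to $x$, and from one vertex of the second to $y$.
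\end{itemize}
For a set of atoms $E$, let $\enc(E)$ result from replacing each $p_i(a,b)$ by a copy of $\varphi_i(a,b)$ with fresh cycles. Then $Q_\delta=\enc(Q'_\delta)$ is a CQ on $\{t,f\}$, computable from $\delta$.

\begin{lemma}[Encoding]\label{lem:enc}\leavevmode
\begin{enumerate}
\item If $\delta$ is nilpotent, then $Q_\delta$ is bounded.
\item Otherwise, for each $n$ there is a paired $E$ on $\{v,t,f\}$ such that $E\Vdash Q_\delta$ and every witness in $E$ has more than $n$ atoms.
\end{enumerate}
\end{lemma}

\begin{theorem}[Undecidability]\label{th:main}
The following problems, whose only input is a constant-free Boolean CQ $Q$ on $\{t,f\}$, are $\Sigma^0_1$-hard, hence undecidable.
\begin{enumerate}
\item Does $(\{Q\},\cM_\times)$ have a UCQ-$\cS$-rewriting?
\item Does $(\{Q\},\{R_\times\})$ have a UCQ-rewriting?
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:kari}, it suffices to show that each answer for $Q_\delta$ is positive iff $\delta$ is nilpotent. For Point 2, this follows from Lemmas~\ref{lem:small} and~\ref{lem:enc}.

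For Point 1, given $F$ on $\cS$, let $F^\circ$ result from replacing each $e(a,b)$ by $a\de b$. Then $F,\cM_\times\models Q_\delta$ iff $F^\circ\Vdash Q_\delta$. A witness with $n$ atoms in $F^\circ$ is included in $F_0^\circ$ for some $F_0\subseteq F$ with at most $n$ atoms. So if $\delta$ is nilpotent, there are small witnesses for $\cM_\times$. Conversely, every paired fact base on $\{v,t,f\}$ has the form $F^\circ$, and a witness with $n$ atoms in $F$ gives one with at most $2n$ atoms in $F^\circ$. So if $\delta$ is not nilpotent, the size of witnesses for $\cM_\times$ has no bound. We conclude by Lemma~\ref{lem:small}.
\end{proof}

\paragraph{Further remarks on the mapping.}
Point 1 also holds for the mapping made of the single rule
\[
e(u,w)\land v(x)\land v(y)\to\big(u\de w\land t(x,y)\big)\lor\big(u\de w\land f(x,y)\big).
\]
Indeed, this rule is equivalent to $\cM_\times$ in the presence of an $e$-atom and a $v$-atom, and has no trigger otherwise. The fact bases built for non-nilpotent automata contain both, and requiring both adds at most two atoms to a witness.

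On the other hand, consider constant-free queries and datalog mappings, on predicates of positive arity, in which the variables of each head atom occur together in a body atom. Non-entailment is then expressible in guarded monotone strict NP, so first-order rewritability is decidable \cite{BPR}. It coincides with UCQ-$\cS$-rewritability by Rossman's homomorphism preservation theorem \cite{Ros}. Thus Point 1 becomes decidable if the body of $R_\times$ is replaced by a binary source atom on $x$ and $y$. Likewise, no such datalog mapping with one variable per rule can take the place of $\cM_\times$.

\paragraph{Related work.}
Making every long derivation contain a halting computation is a standard way to prove boundedness undecidable \cite{GMSV,Mar}. Gadgets that let one CQ select among several patterns appear in \cite{GP,BL,KKPZ}. The difficulty here is that the rule cannot build such a gadget, so the query has to demand it from the facts, and boundedness has to hold on facts that contain distorted gadgets. The loops produced by $R_\times$ make this possible. The last stage is an instance of the replacement technique for graph homomorphisms \cite{HNbook}.

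\section{When Is a Rewriting Complete?}\label{sec:algo}

We now turn to an arbitrary mapping $\cM$ on $(\cS,\cT)$, a UCQ $\cQ$ on $\cT$ and a UCQ $\cU$ on $\cS$. All fact bases are on $\cS$. If $\cU$ is incomplete, an enumeration of fact bases will reveal it. What we need is a finite certificate of completeness. Simple inputs already lead to Ramsey theory.

\begin{example}[Edge coloring]
Take the rule $e(x,y)\land e(y,x)\to(r(x,y)\land r(y,x))\lor(g(x,y)\land g(y,x))$. Let $\cQ$ ask for an $r$-triangle or a $g$-triangle, and let $\cU$ ask for a symmetric $4$-clique. Then $\cU$ is incomplete iff some graph without a $4$-clique has a monochromatic triangle in every $2$-coloring of its edges. That such a graph exists is a theorem of Folkman \cite{Fol}.
\end{example}

Our certificates are recipes for choosing disjuncts. Let $C$ be the set of constants of $\cM$, $\cQ$ and $\cU$. Other constants behave like variables, so we assume that fact bases have none. We call the variables of a fact base its \emph{elements}. A fact base is \emph{ordered} if it comes with a strict linear order on its elements. Let $m\ge1$ bound the arities in $\cS$ and the number of variables in each rule body and each CQ of $\cU$.

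\begin{definition}[Type]
The \emph{type} $\tp_F(\mathbf a)$ of a tuple $\mathbf a=(a_1,\dots,a_k)$ of elements of $F$ is the set of CQs $\varphi$ on $\cS$ and $C$ that contain at most $m$ variables in total, have their free variables among $x_1,\dots,x_k$, and satisfy $F\models\varphi(\mathbf a)$. We call $k$ its length. The type of the empty tuple is the \emph{Boolean type} of $F$.
\end{definition}

We identify CQs up to renaming of quantified variables. Hence the types of a given length are subsets of a computable finite set. Each type determines the Boolean type, which in turn determines whether $F\models\cU$.

On an ordered fact base, the \emph{support} of a trigger is the increasing tuple of the elements in the image of its body. It has length at most $m$. The \emph{pattern} of the trigger is obtained by replacing, in the match, each element by its rank in the support. There are finitely many patterns, and a trigger is determined by its support and its pattern.

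\begin{definition}[Policy]
A \emph{policy} $\pi$ assigns a disjunct of $R$ to each pair made of a type of length at most $m$, realizable or not, and a pattern with rule $R$. On an ordered $F$, it selects a disjunct for each trigger according to the type of its support and its pattern. We write $\pi(F)$ for the result of this selection. A \emph{counterexample} to $\pi$ is an ordered $F$ with $F\not\models\cU$ and $\pi(F)\models\cQ$. A policy without counterexamples is \emph{safe}.
\end{definition}

\begin{example}
Take $p(x,y)\to t_1(x)\lor t_2(y)$ and the query $t_1(u)\land t_2(u)$, from \cite{LMP}. The empty UCQ is a UCQ-$\cS$-rewriting, yet the breadth-first algorithm of that paper does not halt, because it keeps producing CQs with target atoms. The policy that always picks the first disjunct is safe for the empty UCQ.
\end{example}

\begin{lemma}[Checking a policy]\label{lem:check}
It is decidable whether a policy is safe.
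\end{lemma}

\begin{lemma}[Policies suffice]\label{lem:policy}
$\cU$ is complete for $(\cQ,\cM)$ on fact bases on $\cS$ iff there is a safe policy.
\end{lemma}

\begin{theorem}[Computing rewritings]\label{th:algo}
Given a disjunctive mapping $\cM$ on $(\cS,\cT)$, a UCQ $\cQ$ on $\cT$ and a UCQ $\cU$ on $\cS$, it is decidable whether $\cU$ is complete for $(\cQ,\cM)$ on fact bases on $\cS$. Moreover, there is an algorithm that, given $(\cQ,\cM)$, halts iff this pair has a UCQ-$\cS$-rewriting, and then outputs one.
\end{theorem}

\begin{proof}
There are finitely many policies and they can be listed. The first claim thus follows from Lemmas~\ref{lem:check} and~\ref{lem:policy}. For the second, compute the sound UCQs $\cU_1,\cU_2,\dots$ on $\cS$ and return the first complete one. By Lemma~\ref{lem:small}, there is one iff a UCQ-$\cS$-rewriting exists.
\end{proof}

\begin{corollary}\label{cor:re}
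Disjunctive mapping rewritability and both problems of Theorem~\ref{th:main} are $\Sigma^0_1$-complete. No computable function of $Q$ bounds the size of a smallest UCQ-$\cS$-rewriting of $(\{Q\},\cM_\times)$, over the CQs $Q$ that have one.
\end{corollary}

\begin{proof}
Hardness is Theorem~\ref{th:main}. Membership for mappings is Theorem~\ref{th:algo}. For Point 2 of Theorem~\ref{th:main}, apply it to the mapping that extends $R_\times$ by $t_0(x,y)\to t(x,y)$ and $f_0(x,y)\to f(x,y)$, where $t_0,f_0$ are source copies of $t,f$. Finally, given a computable bound $n$, we could decide Point 1 by testing $\cU_n$ for completeness.
\end{proof}

\paragraph{Related work.}
For datalog without disjunction, containment in a UCQ is decidable by tree automata \cite{CV}. Using a Ramsey property to replace an arbitrary function by one that depends only on types is the method of canonical functions \cite{BPT}. Barsukov, Pinsker and Rydval \cite{BPR} apply it to containment between two guarded sentences. In Lemma~\ref{lem:policy}, only the fact bases that falsify $\cU$ need a Ramsey property, so the mapping can be unguarded. Ramsey expansions of classes with finitely many forbidden homomorphisms are due to Hubička and Nešetřil \cite{HN}. We derive the form we need from their general theorem.

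\section{Perspectives}

Rewritability is undecidable with a single two-variable disjunctive rule, but a rewriting through a mapping can always be found when it exists. Several questions are not answered here.
\begin{enumerate}
\item For which fixed rules is rewritability decidable? Our simulation needs a choice on every pair of terms of a long path. It does not directly apply to a connected unguarded body such as $e(x,z)\land e(z,y)$.
\item The CQs $Q_\delta$ contain many cycles. Does Theorem~\ref{th:main} hold for acyclic CQs?
\item We made no attempt to optimize the completeness test. Can restricted policies give a practical stopping criterion for the rewriting operator of \cite{LMP}?
\end{enumerate}

\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{sec:undec}}

A \emph{track} of length $L$ in $F$ consists of active terms $z_0,\dots,z_L$, not necessarily distinct, and labels $\lambda_0,\dots,\lambda_L$, such that $F$ contains all $\ell_{\lambda_n}(z_n)$ and all $s(z_n,z_{n+1})$. It is \emph{regular} if each $\lambda_n$ has phase $n\bmod K$. On a regular track we write $\bar n=\lfloor n/K\rfloor$ and, for $c\in A$,
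\[
\cell{n,j,c}=(z_n,z_{Kj+c}).
\]

Fix a regular track, and let $W$ be a world of $F$ with $W\not\models\cP_\delta^v$. Call a pair \emph{true} if it carries a $t$-atom in $W$. A pair of active terms that is not true carries an $f$-atom. Hence (init) and (step) give the following, whenever their paths fit in the track.
\begin{itemize}
\item[(a)] If $\lambda_n=(i,a,b)$, then $\cell{n,\bar n+1,a}$ and $\cell{n,\bar n+2,b}$ are true.
\item[(b)] If $\cell{n,j,c}$ and $\cell{n,j+1,d}$ are true, then so is $\cell{n+1,j,\delta(c,d)}$.
\end{itemize}
By induction on $n$ we obtain:
\begin{itemize}
\item[(c)] For $n\le L-3K$ and $1\le j\le\bar n+2$, some pair $\cell{n,j,c}$ is true.
\end{itemize}
Indeed, (a) gives the case $n=0$. At time $n+1$, (b) covers $1\le j\le\bar n+1$. The remaining $j$ are covered by (a), since $\overline{n+1}\le\bar n+1$. The positions used up to time $n$ are below $n+3K$.

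\begin{proof}[Proof of Lemma~\ref{lem:sim}, Point 1]
Let $N$ be as in the definition of nilpotency, and let $L_0=KN+N+4K$. Suppose that $F\Vdash\cP^v_\delta$.

\emph{Case 1: $F$ has a track of length $L_0$.} We show that the at most $3L_0+2$ atoms of this track, $v$-atoms included, form a witness. If two successive phases are not consecutive modulo $K$, then (phase) matches on active terms. Otherwise, dropping fewer than $K$ initial terms leaves a regular track of length at least $KN+N+3K$. Suppose that a world of these atoms falsifies $\cP^v_\delta$. By (c), there are true pairs $\cell{KN,j,c_j}$ for $1\le j\le N+1$. We apply (b) for $N$ rounds. By nilpotency, $\cell{KN+N,1,0}$ is true. Its second component $z_K$ has a label of phase $0$, so (stop) matches on active terms, a contradiction.

\emph{Case 2: $F$ has no track of length $L_0$.} Let $\Theta$ be the least set of pairs such that:
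\begin{itemize}
\item if $t(a,b)\in F$, then $(a,b)\in\Theta$;
\item if a substitution sends the static atoms of an (init) or (step) CQ into $F$, the argument pairs of its $t$-atoms into $\Theta$, and the arguments of its $f$-atom to a pair of active terms, then this last pair is in $\Theta$.
\end{itemize}
Each pair of $\Theta$ has a finite derivation tree. The nodes that use (step) have two children, and all other nodes are leaves. Take $k$ successive (step) nodes on a branch. The first components of their pairs are active, labeled and linked by $s$-atoms, so they form a track of length $k-1$. Hence $k\le L_0$. The number of atoms of $F$ used by a derivation tree, $v$-atoms included, is therefore bounded independently of $F$.

Let $W$ be the world of $F$ that adds $t$ on the undecided pairs in $\Theta$ and $f$ on the other undecided pairs. There is a match $h$ of some $P\land v(z)\in\cP^v_\delta$ in $W$. All $t$-atoms of $W$ lie on pairs of $\Theta$. If $P$ has an $f$-atom, then $h$ sends it into $F$: otherwise its image would lie on a pair of active terms outside $\Theta$, contrary to the second clause above.

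Let $F_0$ consist of the atoms of $h(P\land v(z))$ that are in $F$, together with the atoms used by one derivation tree for each of its at most two $t$-atoms. The size of $F_0$ is bounded independently of $F$. Suppose that a world $W_0$ of $F_0$ falsifies $\cP^v_\delta$. By induction on these trees, each of their pairs carries a $t$-atom in $W_0$. Indeed, a pair obtained by the second clause is active, and an $f$-atom on it would complete a match of $\cP^v_\delta$. So $h$ is a match in $W_0$, a contradiction. Hence $F_0$ is a witness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}, Point 2]
For each $N$ there is a diagram with $D(N,0)\ne0$. Since $0$ spreads, this diagram has no zero at any $(n,j)$ with $n+j\le N$. By König's lemma, there is a diagram $D$ with no zero at all.

Let $m\ge2K$. The fact base $F_m$ consists of a regular track on distinct terms $z_0,\dots,z_{m+3K}$, with labels
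\[
\lambda_n=\big(n\bmod K,\ D(n,\bar n+1),\ D(n,\bar n+2)\big),
\]
and of one double edge, on the pair $\cell{m,1,D(m,1)}$. This edge is not a loop because $K+D(m,1)<m$. So $F_m$ is clean, and all its terms are active.

Suppose that a world of $F_m$ falsifies $\cP_\delta$. With these labels, the induction for (c) makes the pairs $\cell{n,j,D(n,j)}$ true, in the range stated there. Those with $n=m-1$ and $j=1,2$ match (step) together with the $f$-atom of the double edge. This contradiction shows that $F_m\Vdash\cP_\delta$.

Now fix $r$ with $K\le r\le m$, and remove $s(z_{r-1},z_r)$ from $F_m$. Let $\Theta$ be the set of all existing pairs $\cell{n,j,D(n,j)}$ with $j\ge1$, except those with $j=1$ and $r\le n<m$. Consider the world that adds $t$ on the undecided pairs in $\Theta$ and $f$ on the others. Its $t$-atoms lie exactly on $\Theta$. For $j\ge1$, the pair $\cell{n,j,D(n,j)}$ carries an $f$-atom only if $j=1$ and $r\le n\le m$. We check that no CQ of $\cP_\delta$ matches.
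\begin{itemize}
\item (phase) fails because the labels are those of a regular track, and (stop) fails because $D$ has no zero.
\item (init) needs an $f$-atom on some $\cell{n,j,D(n,j)}$ with $j\ge\bar n+1$. But $j=1$ implies $n<K\le r$.
\item In a match of (step), the $t$-atoms lie on $\cell{n,j,D(n,j)}$ and $\cell{n,j+1,D(n,j+1)}$ for some $n$ and some $j\ge1$. So the $f$-atom lies on $\cell{n+1,j,D(n+1,j)}$, whence $j=1$ and $r\le n+1\le m$. If $n+1=r$, the required $s$-atom is missing. Otherwise $r\le n<m$, and the first pair is not in $\Theta$.
\end{itemize}
Hence every witness in $F_m$ contains all these $m-K+1$ atoms $s(z_{r-1},z_r)$, and $m$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Every $w\in X\cup\Delta$ satisfies $\gamma$ in $\Gamma[X]$: send $x$ to $w$, each $o_{x,j}$ to $o_{w,j}$, and the other variables to their namesakes. Moreover, $\gamma$ consists of static atoms and double edges. So the same terms satisfy it in a fact base $F$ and in any world of $F$.

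Let $F^\gamma$ be the set of atoms of $F$ whose terms all satisfy $\gamma$ in $F$. The worlds of $F^\gamma$ are exactly the sets $W^\gamma$, where $W$ is a world of $F$. We claim that, for each such $W$,
\[
W\models Q'_\delta\quad\text{iff}\quad F\models Q'_\delta\ \text{ or }\ W^\gamma\models\cP_\delta^v.
\]

($\Rightarrow$) Let $h$ be a match of $Q'_\delta$ in $W$ that is not a match in $F$. Some atom is sent to an added atom. It is neither static nor part of a double edge, so it is an atom $p(u_j,z_j)$ or an atom of some $P_j$. In both cases, $h$ sends a variable of $P_j$ to an active term. Since $h(P_j)\subseteq W^\gamma$, we get $W^\gamma\models\cP^v_\delta$.

($\Leftarrow$) The case $F\models Q'_\delta$ is clear. Let $h$ be a match of $P\land v(z)$ in $W^\gamma$, and let $a=h(z)$. As $a$ is active, $p(a,a)\in W$ for some $p\in\{t,f\}$. Let $j=(P,z,p)$, and let $g$ be a match of $\Gamma[\{x\}]$ in $F$ with $g(x)=a$. Send $o$ to $g(o_{x,j})$, send $u_j$ to $a$, and map $P_j$ as $h$ maps $P$. This extends to a match of the $j$-th conjunct.

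For $k\ne j$, we first map the $k$-th conjunct into $\Gamma[\{x\}]$. Send $o$ to $o_{x,j}$ and $u_k$ to $d_0$. Send the first arguments of the $t$- and $f$-atoms of $P_k$ to $d_1$, and the other variables of $P_k$ to $d_2$. This extends to a match, because $P_k$ is layered and $d_1,d_2$ satisfy $\gamma$. We then compose with $g$. The conjuncts share only $o$, so the claim follows.

Consequently,
\begin{equation}\label{eq:merge}
F\Vdash Q'_\delta\quad\text{iff}\quad F\models Q'_\delta\ \text{ or }\ F^\gamma\Vdash\cP^v_\delta.
\end{equation}

\emph{Point 1.} Let $F\Vdash Q'_\delta$. If $F\models Q'_\delta$, the image of a match is a small witness. Otherwise, by \eqref{eq:merge} and Lemma~\ref{lem:sim}, $F^\gamma$ contains a witness $F_1$ for $\cP^v_\delta$ of bounded size. For each term of $F_1$, add the image in $F$ of a match of $\gamma$ at this term. The result $F_0\subseteq F$ has bounded size, and $F_1\subseteq F_0^\gamma$. By \eqref{eq:merge}, $F_0\Vdash Q'_\delta$.

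\emph{Point 2.} Take $F$ from Lemma~\ref{lem:sim}, and let $G=F\cup\Gamma[\terms(F)]$. Then $G$ is clean and $F\subseteq G^\gamma$. All terms of $F$ are active, so $F\Vdash\cP_\delta^v$, and \eqref{eq:merge} gives $G\Vdash Q'_\delta$.

Let $G_0$ be a witness in $G$. It suffices to show that $G_0\cap F\Vdash\cP_\delta$. Let $W$ be a world of $G_0\cap F$. Then $W\cup G_0$ is a world of $G_0$, so $Q'_\delta$ has a match $h$ in it. Necessarily $h(o)=o_{w,j}$ for some $w$ and some $j=(P,z,p)$. This forces $h(u_j)=h(z_j)=w$, so $p(w,w)$ is present. There is no such loop on $\Delta$, hence $w$ is a term of $F$. In the frame, all atoms with a predicate of $\cP_\delta$ lie on $\Delta$. Since $P_j$ is connected, $h(P_j)\subseteq W$. Thus $W\models\cP_\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:enc}]
Only atoms on $\{v,t,f\}$ matter for $Q_\delta$. For a fact base $E$ on these predicates, let
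\[
\dec(E)=E\cup\{p_i(a,b)\mid E\models\varphi_i(a,b)\}.
\]
The $\varphi_i$ consist of double edges, so they have the same matches in $E$ and in its worlds. The worlds of $\dec(E)$ are those of $E$ with these static atoms added. Hence
\begin{equation}\label{eq:enc}
E\Vdash Q_\delta\quad\text{iff}\quad\dec(E)\Vdash Q'_\delta.
\end{equation}

\emph{Point 1.} Let $E\Vdash Q_\delta$. By Lemma~\ref{lem:merge}, $\dec(E)$ contains a witness for $Q'_\delta$ of bounded size. Replace each of its static atoms $p_i(a,b)$ by the image of a match of $\varphi_i(a,b)$ in $E$. The result $E_0\subseteq E$ has bounded size, and $\dec(E_0)$ includes that witness. By \eqref{eq:enc}, $E_0\Vdash Q_\delta$.

\emph{Point 2.} Take $G$ from Lemma~\ref{lem:merge}, and let $E=\enc(G)$. Then $E$ is paired, and $E\Vdash Q_\delta$ because $G\subseteq\dec(E)$. Call the terms of $G$ \emph{old} and the other terms of $E$ \emph{new}.

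We first determine the matches of $\varphi_i(a,b)$ in $E$. No double edge goes from an old term to a new one, none links two different added cycles, and those between old terms form no cycle. So every closed directed walk stays in one added cycle, whose length divides that of the walk. By the choice of the $n_i$, a match sends the main cycle onto the main cycle of some atom $p_i(a',b')\in G$, and the two other cycles onto cycles of length $n_0$. Each of $a$ and $b$ thus has in-neighbors on two different cycles, so both are old. The images of $c_0$ and $c_1$ are then successive vertices of that main cycle, and both have an old out-neighbor. As $n_i\ge3$, they are its own $c_0$ and $c_1$, in this order. Hence $(a,b)=(a',b')$.

Now let $E_0$ be a witness in $E$, and let $G_0$ be the set of atoms of $\dec(E_0)$ on old terms. By the above, every static atom of $\dec(E_0)$ belongs to $G$, and its main cycle is included in $E_0$. So $G_0\subseteq G$ and $|G_0|\le|E_0|$. By \eqref{eq:enc}, $\dec(E_0)\Vdash Q'_\delta$. New terms are not active. Every variable of $Q'_\delta$ occurs in a static atom, so its matches use only old terms. Therefore $G_0\Vdash Q'_\delta$, and $|E_0|\ge|G_0|>n$.
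\end{proof}

\section{Proofs of Section~\ref{sec:algo}}

\begin{proof}[Proof of Lemma~\ref{lem:check}]
Let $F$ be a counterexample to $\pi$. A match of some $Q\in\cQ$ in $\pi(F)$ uses atoms produced by at most $|Q|$ triggers. For each of these triggers, with support $\mathbf a$, keep the image of its body, and keep the image of one match of $\varphi(\mathbf a)$ for each $\varphi\in\tp_F(\mathbf a)$. Let $F_0\subseteq F$ be the result, with the induced order. These supports have the same types in $F_0$ as in $F$, so $\pi$ picks the same disjuncts for these triggers. Thus $\pi(F_0)\models\cQ$, and clearly $F_0\not\models\cU$. The size of $F_0$ has a computable bound, so it suffices to inspect finitely many ordered fact bases.
\end{proof}

The proof of Lemma~\ref{lem:policy} needs two more lemmas. The first controls types in a union of fact bases.

\begin{lemma}[Gluing]\label{lem:glue}
Let $G=G_1\cup\dots\cup G_k$, and let $X$ be a set of elements of $G$ that contains every element shared by two of the $G_i$. Let $\mathbf b_i$ enumerate the elements of $G_i$ in $X$. Let $g$ map $X$ to the elements of a fact base $H$, with $\tp_{G_i}(\mathbf b_i)\subseteq\tp_H(g(\mathbf b_i))$ for all $i$. Then $\tp_G(\mathbf a)\subseteq\tp_H(g(\mathbf a))$ for every tuple $\mathbf a$ over $X$.
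\end{lemma}

\begin{proof}
Let $h$ be a match of $\varphi(\mathbf a)$ in $G$, where $\varphi\in\tp_G(\mathbf a)$. Split $\varphi$ into parts $\varphi_i$ with $h(\varphi_i)\subseteq G_i$. Call a variable \emph{private} if $h$ sends it outside $X\cup C$. A private variable occurs in only one part.

In $\varphi_i$, replace each variable sent into $C$ by its image, and each variable sent to the $r$-th entry of $\mathbf b_i$ by the free variable $x_r$. This does not increase the number of variables, so the result belongs to $\tp_{G_i}(\mathbf b_i)$. Hence it holds of $g(\mathbf b_i)$ in $H$. So $\varphi_i$ has a match in $H$ that agrees with $g\circ h$ on the non-private variables, where $g$ is extended by the identity on $C$. Together, these matches form a match of $\varphi(g(\mathbf a))$.
\end{proof}

We will use the following special case.
\begin{itemize}
\item[($*$)] If the common elements of $F_1$ and $F_2$ form a possibly empty tuple with the same type in both, then each tuple of $F_i$ has the same type in $F_1\cup F_2$ as in $F_i$.
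\end{itemize}
One inclusion is obvious. For the other, take $H=F_i$, let $X$ be its set of elements, and let $g$ be the identity.

We now recall some notions on finite relational structures, in a language that contains $<$. A structure is \emph{ordered} if $<$ is a strict linear order. It is \emph{irreducible} if any two distinct vertices occur together in a tuple of some relation. A \emph{homomorphism-embedding} is a homomorphism that restricts to an embedding on each irreducible substructure. For a class $\cK$ of ordered structures, a \emph{$\cK$-completion} of $\mathbf Z$ is a member of $\cK$ that receives a homomorphism-embedding from $\mathbf Z$.

The class $\cK$ has \emph{strong amalgamation} if any two members that intersect in a common substructure are both substructures of a member. It is \emph{Ramsey} if, for all $\mathbf A,\mathbf B\in\cK$ and all $r$, there is $\mathbf Z\in\cK$ such that every $r$-coloring of the copies of $\mathbf A$ in $\mathbf Z$ is constant within some copy of $\mathbf B$.

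The next statement is Theorem 2.1 of \cite{HN}, applied inside the class of all finite ordered structures, which is Ramsey \cite{NR,AH}.

\begin{theorem}[from \cite{HN}]\label{th:hn}
Let $\cK$ be a class of finite ordered structures that is closed under isomorphisms and substructures and has strong amalgamation. Suppose that there is $n$ such that a finite structure $\mathbf Z$ has a $\cK$-completion whenever:
\begin{enumerate}
\item[(i)] $\mathbf Z$ has a homomorphism-embedding into a finite ordered structure;
\item[(ii)] every irreducible substructure of $\mathbf Z$ is in $\cK$; and
\item[(iii)] every substructure of $\mathbf Z$ with at most $n$ vertices has a $\cK$-completion.
\end{enumerate}
Then $\cK$ is Ramsey.
\end{theorem}

For an ordered fact base $F$, let $F^\sharp$ be the following structure on its elements. It has the order of $F$. For each type $\tau$ of length $k$, with $1\le k\le m$, it has a $k$-ary relation made of the increasing tuples of type $\tau$. We say that a tuple in this relation is \emph{tagged} $\tau$. Given the Boolean type $\beta$ of some fact base, let $\cK_\beta$ be the class of structures that embed into $F^\sharp$ for some ordered $F$ of Boolean type $\beta$. We regard the empty tuple as tagged $\beta$.

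\begin{lemma}\label{lem:ramsey}
$\cK_\beta$ is Ramsey.
\end{lemma}

\begin{proof}
We apply Theorem~\ref{th:hn}. The closure properties hold by definition.

\emph{Strong amalgamation.} Let $\mathbf B_1\subseteq F_1^\sharp$ and $\mathbf B_2\subseteq F_2^\sharp$ intersect in a common substructure, with increasing enumeration $\mathbf a$. After renaming, $F_1$ and $F_2$ share no other element. Each CQ in a type has at most $m$ free variables, so the tags of the subtuples of $\mathbf a$ determine its type. Hence $\tp_{F_1}(\mathbf a)=\tp_{F_2}(\mathbf a)$. The two orders agree on $\mathbf a$, so they have a common linear extension. By ($*$), $F_1\cup F_2$ has Boolean type $\beta$, and both $\mathbf B_i$ are substructures of $(F_1\cup F_2)^\sharp$.

\emph{Completions.} Let $q$ bound the number of atoms in a CQ on $\cS$ and $C$ with at most $m$ variables, and let $n=m(q+1)$. Let $\mathbf Z$ satisfy (i)--(iii). By (ii), every vertex of $\mathbf Z$ is tagged. Also by (ii), every tagged tuple is increasing and has a unique tag, which is realized in some fact base.

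For each tagged tuple $\mathbf b$, including the empty one, choose a fact base $G_{\mathbf b}$ in which the type of $\mathbf b$ is its tag, and whose other elements are fresh. Let $G$ be the union of the $G_{\mathbf b}$. By (i), the relation $<$ of $\mathbf Z$ is acyclic. We extend it to a linear order on the elements of $G$.

We claim that the type in $G$ of each tagged tuple $\mathbf a$ is its tag. It includes the tag because $G_{\mathbf a}\subseteq G$. Conversely, let $\varphi\in\tp_G(\mathbf a)$. Some match of $\varphi(\mathbf a)$ lies in the union of $G_{\mathbf a}$ and at most $q$ other fact bases $G_{\mathbf b}$. Let $X$ be the set of entries of $\mathbf a$ and of these tuples $\mathbf b$, so $|X|\le n$. By (iii), the substructure of $\mathbf Z$ on $X$ has a homomorphism $g$ into some $H^\sharp$, where $H$ has Boolean type $\beta$. As $g$ preserves tags, Lemma~\ref{lem:glue} applies to this union. It gives $\varphi\in\tp_H(g(\mathbf a))$, which is the tag of $\mathbf a$. This proves the claim.

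Thus $G$ has Boolean type $\beta$, and the inclusion is a homomorphism from $\mathbf Z$ to $G^\sharp$. Members of $\cK_\beta$ are linearly ordered, each of their increasing tuples of length at most $m$ has exactly one tag, and no other tuple is tagged. So any homomorphism between members of $\cK_\beta$ is an embedding. By (ii), the inclusion is a homomorphism-embedding, and $G^\sharp$ is a $\cK_\beta$-completion of $\mathbf Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
($\Leftarrow$) Let $\pi$ be safe and let $F\not\models\cU$. Order $F$ arbitrarily. Then $\pi(F)\not\models\cQ$, so $F,\cM\not\models\cQ$.

($\Rightarrow$) Suppose that no policy is safe. We build $G$ with $G\not\models\cU$ and $G,\cM\models\cQ$.

First, there is a Boolean type $\beta$ such that every policy has a counterexample of Boolean type $\beta$. Otherwise, choose for each $\beta$ a policy $\pi_\beta$ with no such counterexample. The policy that follows $\pi_\beta$ on the types with Boolean type $\beta$ would be safe.

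For each policy $\pi$, take a counterexample $F_\pi$ of Boolean type $\beta$, with pairwise disjoint sets of elements. Let $F$ be their union, with a linear order that extends theirs. By repeated use of ($*$), $F$ has Boolean type $\beta$, and the tuples of each $F_\pi$ keep their types in $F$. Hence
\begin{equation}\label{eq:all}
\pi(F)\models\cQ\quad\text{for every policy }\pi.
\end{equation}

Call \emph{color} a partial function from patterns to disjuncts. There are finitely many colors. Increasing tuples of the same type induce isomorphic substructures of $F^\sharp$. We apply Lemma~\ref{lem:ramsey} successively, once for each isomorphism type $\mathbf A$ of a nonempty substructure of $F^\sharp$ with at most $m$ vertices. We start from $\mathbf B=F^\sharp$ and take each resulting structure as the next $\mathbf B$. The last one embeds into $G^\sharp$ for some ordered $G$ of Boolean type $\beta$. This $G$ has the following property: for every coloring of its increasing tuples of length at most $m$, there is an embedding $g:F^\sharp\to G^\sharp$ such that the color of $g(\mathbf a)$ depends only on $\tp_F(\mathbf a)$. Since $G$ has the same Boolean type as the counterexamples, $G\not\models\cU$.

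Let $\sigma$ be any selection on $G$. Color each increasing tuple $\mathbf b$ by the partial function that sends the pattern of each trigger with support $\mathbf b$ to the disjunct that $\sigma$ picks for it. Take $g$ as above. Then there is a policy $\pi$ that agrees, on each type $\tp_F(\mathbf a)$ of an increasing tuple, with the color of $g(\mathbf a)$ wherever this color is defined.

An atom of $F$ contains at most $m$ elements, so it is recorded in the type of their increasing tuple, or in $\beta$ if it contains none. Hence $g$ is an order-preserving injective homomorphism from $F$ to $G$. It sends a trigger on $F$ with support $\mathbf a$ to a trigger on $G$ with support $g(\mathbf a)$ and the same pattern. The disjunct that $\pi$ picks for the former is the one that $\sigma$ picks for the latter. So $g$ extends to a homomorphism from $\pi(F)$ to $\sigma(G)$, and \eqref{eq:all} gives $\sigma(G)\models\cQ$.

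As $\sigma$ was arbitrary, $G,\cM\models\cQ$. Therefore $\cU$ is not complete.
\end{proof}

\end{document}
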